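\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,bm}
\usepackage[round]{natbib}
\newcommand{\bP}{\mathbb P}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bmc}[1]{\bm{\mathcal{#1}}}
\newcommand{\X}{\bmc X^\ast}
\newcommand{\W}{\bmc W}
\newcommand{\Y}{\bmc Y}

\begin{document}
\title{A Short Proof of Probabilistic Structural Controllability\\ in Causal Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent who wants to make an outcome more (or less) likely can usually manipulate only some of its causes. Which of them does she need? Nobandegani and Psaromiligkos answered this question for Causal Bayesian Networks (CBNs): she needs only the intervenable variables met first on the way back from the targets, provided that their policies may consult their ancestors. We give a short, self-contained proof of this theorem. Once the randomness outside one set of non-intervenable variables is fixed, every intervention acts on the targets exactly as a deterministic policy on these driver variables does. The theorem follows by averaging, for maximization and minimization at once. The proof uses neither $do$-calculus nor $d$-separation.
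\end{abstract}

\section{Introduction}
People who try to bring about an effect tend to act as close to it as they can. Whatever a remote cause could accomplish has to pass through the nearer ones, so control of the nearer ones ought to be enough. In an uncertain environment this needs an argument, because a remote intervention can also relay information to the nearer causes and coordinate their random behavior.

\citet{NP15} formalized the question as Targeted Probabilistic Structural controllability (TPS-controllability). Their algorithm $\mc C^\ast$ reads a set $\X$ of driver variables off the graph of a CBN. Their main theorem says that $\X$ is \emph{sufficient}: whatever the parameters are, no other set of intervenable variables can make the desired state of the targets more likely, or less likely, than $\X$ can. Their argument expands stochastic policies into atomic interventions and treats the unselected variables by all three rules of $do$-calculus, supported by a $d$-separation claim.

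We prove the theorem directly from the definition of a CBN. We (i) fix part of the randomness, (ii) substitute the resulting functions into one another, and (iii) average. The proof covers any number of targets and drivers and needs no auxiliary lemma. It also shows that the drivers' policies can be deterministic, and that they need only consult non-intervenable ancestors visited by $\mc C^\ast$. Fixing random choices in advance is a classical device; we give its sources, and compare with the closest later results, under Related Work.

\section{Notation and Terminology}
We largely keep the notation of \citet{NP15}. Variables and sets of variables are written in bold, and their values in plain type. Every variable is discrete, with finitely or countably many values. The causal structure is a finite Directed Acyclic Graph (DAG) $G=(V,E)$. The sets $par(\bb v)$ and $an(\bb v)$ consist of the parents and the proper ancestors of $\bb v$, always taken in $G$.

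A \emph{parametrization} gives each $\bb v\in V$ a Conditional Probability Distribution (CPD) $\bP(\bb v\,|\,par(\bb v))$. The joint distribution is the product of the CPDs. Equivalently, the variables are drawn one after another in a topological order of $G$, each from its CPD.

\section{Motivating Example}
Take binary variables with edges $\bb w\to\bb y\to\bb x\to\bb o$ and $\bb w\to\bb o$. Let $\bb w$ be a fair bit, let $\bb y=0$ and $\bb x=\bb y$, and let $\bb o=1$ exactly when $\bb x=\bb w$. The agent may intervene on $\bb y$ and $\bb x$, and she wants $\bb o=1$.

Suppose she intervenes on $\bb y$ by tossing a biased coin, setting $\bb y=\bb w$ with probability $3/4$ and $\bb y=1-\bb w$ otherwise. Her chance of success rises from $1/2$ to $3/4$. Now let her toss the coin beforehand. Once it has landed, her intervention amounts to one of the rules $\bb x=\bb w$ and $\bb x=1-\bb w$, and she can impose either rule on $\bb x$ without touching $\bb y$. The value $3/4$ is a weighted average of the values of these two rules, so one of them does at least as well. Note that the rules consult $\bb w$, which is an ancestor of $\bb x$ but not a parent.

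In general one cannot hope to imitate an intervention by a \emph{single} policy on the nearer variables. Consider $\bb x_1\leftarrow\bb y\to\bb x_2$, where $\bb y=0$, the targets $\bb x_1,\bb x_2$ both copy $\bb y$, and all three variables are intervenable. Replacing $\bb y$ by a fair bit makes the targets equal fair bits. Policies on $\bb x_1$ and $\bb x_2$ alone see only a constant, so they leave the targets independent. This is why the proof passes through an average.

\section{Intervention Policy}
\noindent\textbf{Def. (Class-$\infty$ Policy):} A \emph{class-$\infty$ policy} $\pi$ on a set $\Y\subseteq V$ consists of a CPD $\pi(\bb y\,|\,an(\bb y))$ for each $\bb y\in\Y$. It is \emph{deterministic} if it makes each $\bb y$ a function of $an(\bb y)$.

The intervention $do[\Y;\pi]$ installs these CPDs on $\Y$ and keeps all the others \citep[cf.][Sec.~4.2]{Pearl}. The intervened network can still be sampled in any topological order of $G$. A policy may ignore some ancestors, so the lower policy classes of \citet{NP15} are included.

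\section{TPS-Controllability of CBNs: Formalization}
Let $V_i\subseteq V$ be the intervenable variables, $\bmc O\subseteq V$ the targets, and $\mc O$ the state of interest. Write $\bP(\mc O\,|\,do[\Y;\pi])$ for the probability of $\bmc O=\mc O$ in the intervened network. The two objectives are
\begin{equation}\label{obj}
\min_{\Y\subseteq V_i}\ \min_{\pi}\ \bP(\mc O\,|\,do[\Y;\pi])
\qquad\text{and}\qquad
\max_{\Y\subseteq V_i}\ \max_{\pi}\ \bP(\mc O\,|\,do[\Y;\pi]),
\end{equation}
where $\pi$ ranges over the class-$\infty$ policies on $\Y$. If some variable has infinitely many values, the inner extrema are read as an infimum and a supremum.

\noindent\textbf{Def. (Sufficiency):} A set $\bmc X\subseteq V_i$ is \emph{sufficient} for an objective if, for every parametrization, every $\Y\subseteq V_i$ and every class-$\infty$ policy on $\Y$, some class-$\infty$ policy on $\bmc X$ does at least as well.

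Applied to a best policy on $\Y$, this is the statement that $\bmc X$ \emph{$i$-dominates} $\Y$ in the terminology of \citet{NP15}.

\section{TPS-Controllability of CBNs: Algorithm $\mc C^\ast$}
The algorithm walks backward along the edges from the targets and stops at every intervenable variable it meets, an intervenable target included. Thus the set $\bmc S$ of visited variables is the smallest set that contains $\bmc O$ and the parents of each of its own non-intervenable members. Put
\[
\X=\bmc S\cap V_i,\qquad \W=\bmc S\setminus V_i .
\]
The output is $\X$. We shall use three facts, all immediate from the construction:
\begin{equation}\label{facts}
\bmc O\subseteq\bmc S=\X\cup\W,\qquad \W\cap V_i=\varnothing,\qquad par(\bb w)\subseteq\bmc S\ \text{ for all }\bb w\in\W .
\end{equation}

\subsection{Algorithm $\mc C^\ast$: Justification}
\noindent\textbf{Theorem 1. (Sufficiency of $\X$):} \emph{Fix any parametrization of $G$, any $\Y\subseteq V_i$, and any class-$\infty$ policy $\pi$ on $\Y$. There are deterministic class-$\infty$ policies $g^-$ and $g^+$ on $\X$ such that}
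\[
\bP(\mc O\,|\,do[\X;g^-])\ \le\ \bP(\mc O\,|\,do[\Y;\pi])\ \le\ \bP(\mc O\,|\,do[\X;g^+]).
\]
\emph{In both policies, each $\bb x\in\X$ depends only on $an(\bb x)\cap\W$.}

\noindent\textbf{Proof:} Sample the network under $do[\Y;\pi]$ in topological order, giving each variable its own independent seed, uniform on $[0,1)$. To draw a variable, cut $[0,1)$ into consecutive intervals whose lengths are its conditional probabilities, and take the value whose interval contains the seed. Each variable is then a function of its seed and its ancestors.

Fix the seeds of all variables \emph{outside} $\W$, and call this list $r$. Each variable outside $\W$ is now a function of its ancestors alone. Substitute these functions into one another, in topological order, to eliminate every argument outside $\W$. Since an ancestor of an ancestor is an ancestor, this gives
\[
\bb v=g^r_{\bb v}\big(an(\bb v)\cap\W\big)\qquad\text{for all }\bb v\notin\W,
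\]
where the functions $g^r_{\bb v}$ do not involve the remaining seeds. In particular, $g^r=(g^r_{\bb x})_{\bb x\in\X}$ is a deterministic class-$\infty$ policy on $\X$.

With $r$ fixed, watch only the variables in $\bmc S$. Each $\bb x\in\X$ is computed by $g^r_{\bb x}$ from earlier members of $\bmc S$. By (\ref{facts}), each $\bb w\in\W$ is drawn from its original CPD, with a fresh seed, given parents that lie in $\bmc S$. This is exactly how $\bmc S$ is generated under $do[\X;g^r]$. As $\bmc O\subseteq\bmc S$, averaging over $r$ gives
\begin{equation}\label{avg}
\bP(\mc O\,|\,do[\Y;\pi])=\mathbb E_r\,\bP(\mc O\,|\,do[\X;g^r]).
\end{equation}
Some $r$ gives at most the average and some $r$ gives at least the average. Take the corresponding policies as $g^-$ and $g^+$. \hfill$\blacksquare$

Hence $\X$ is sufficient for both objectives in (\ref{obj}). If all variables have finitely many values, there are finitely many deterministic policies on $\X$, and the best of them attains the optimum over all $\Y$ and $\pi$. In the countable case $\X$ gives the same infimum and supremum as (\ref{obj}), and attains them whenever any intervention does.

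\section{On the Minimality of $\X$}
For completeness we include the companion result on maximization. Both the setting (binary variables, all targets desired to be $1$) and the \emph{and}-gate construction come from Proposition~1 of \citet{NP15}.

\noindent\textbf{Proposition 1.} \emph{For all $G$, $V_i$ and $\bmc O$ there is a parametrization with binary variables such that, for $\mc O=(1,\dots,1)$ and every $\Y\subseteq V_i$, the value $\max_\pi\bP(\mc O\,|\,do[\Y;\pi])$ is $1$ if $\Y\supseteq\X$ and $0$ otherwise.}

\noindent\textbf{Proof:} Let every variable outside $\W$ be the constant $0$. Let every variable in $\W$ be the product of its parents, the empty product being $1$. If $\Y\supseteq\X$, set all of $\Y$ to $1$. By (\ref{facts}) and induction in topological order, all of $\bmc S$ equals $1$, including the targets. Otherwise some $\bb x\in\X\setminus\Y$ stays at $0$. Either $\bb x$ is a target, or the algorithm reached it from a target along a directed path whose other variables lie in $\W$. The value $0$ propagates along that path, so in both cases some target equals $0$. \hfill$\blacksquare$

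Together with Theorem~1, this shows that $\X$ is the unique smallest set that is sufficient for maximization in this setting.

\section{Related Work}
Structural controllability originates with \citet{Lin}, for linear systems, and \citet{CS} studied it for influence diagrams. The problem treated here, the algorithm $\mc C^\ast$, and the sufficiency and minimality statements are due to \citet{NP15}. Their sufficiency argument uses $do$-calculus to discard an intervention on an unselected variable. It does not spell out how the drivers' policies are then to be chosen, and they cannot in general be kept. In our first example, if $\bb x$ is given the policy of copying $\bb y$, discarding the intervention on $\bb y$ lowers the chance of success from $3/4$ to $1/2$. Identity (\ref{avg}) supplies the new policies and makes the $do$-calculus steps unnecessary.

Closely related results have since appeared in the study of causal bandits. When a single target is unconfounded and all its parents are intervenable, it is optimal to set those parents to constants; see \citet{LB18} and \citet[Sec.~3.1]{Gul}. For CBNs this is the case $\W=\{\bb o\}$ of Theorem~1. \citet{Sim} compare interventions on single nodes under policies that may consult ancestors. They compose structural equations, and they let a mediating node take the value that an upstream policy would have induced there. Our substitution step is the same idea, applied to many drivers at once.

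The closest general method is that of \citet{LB20}, who allow latent confounders and arbitrary acyclic policy scopes; see also the account by \citet{CLE}. They show that deterministic policies suffice within a given scope (Proposition~1). They then factorize the expected reward under separation conditions that take functionally determined variables into account (Lemma~1), and remove actions and observations by fixing variables at favorable values (Theorem~2). Our proof shares the idea of fixing and then eliminating, and their criterion applies in settings that ours does not address. For the present theorem, however, the factorization and the separation conditions can be dropped, and no separate reduction to deterministic policies is needed.

The elementary tools are classical. Representing a Bayesian network by functions of independent noise variables is standard \citep{DS,Pearl}. Making all random choices in advance is how a behavior strategy is turned into a mixture of pure strategies \citep{Kuhn}. What we add is the choice of the randomness to fix: all of it outside $\W$, whether it belongs to the agent or to the environment.

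\section{Conclusion}
As seen from the targets, every class-$\infty$ intervention is a mixture of deterministic policies on $\X$. This one observation proves the sufficiency theorem of \citet{NP15} for both objectives. Since the mixture in (\ref{avg}) does not depend on the state $\mc O$, the same drivers also suffice for optimizing the expectation of any bounded function of the targets.

\end{document}
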